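# Learning analytic networks of bounded treewidth with unknown architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a function of $n$ variables computed by an arithmetic circuit, or by a neural network with analytic activations. If the graph of the circuit is a tree, it is a read-once formula, and it can be learned from queries in polynomial time. Suppose instead that inputs and intermediate values are reused, and we know only that the graph has treewidth $k$. We ask: can the function still be learned efficiently? We show that it can, for every fixed $k$ and with no genericity assumption on the network. The off-diagonal blocks of a single Hessian determine a suitable architecture, and the function is then determined by $O(n)$ of its restrictions to $O(k)$ variables. This gives an exact learning algorithm for circuits of degree $D$ that runs in time $\mathrm{poly}(n)D^{O(k)}$. Finally, for analytic networks bounded on a complex polydisc, we obtain uniform approximation in polynomial time from function values with polynomially many digits.

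## 1 Introduction

Compositional structure is a standard explanation of how deep networks avoid the curse of dimensionality [17]. This explanation concerns approximation, and it takes the graph of the composition as given. A learner is usually not given the graph.

When the graph is a tree with scalar wires, there is a classical way to find it. Each subtree affects the output through one number, and this can be tested. Once a value is used twice, the argument breaks down. Two groups of variables may exchange information in both directions, and then neither group need have a low-dimensional summary. Even a recurrent network with a two-dimensional state is outside the scalar tree model.

We ask: can every network of bounded treewidth be learned in polynomial time from queries, when both its graph and its gates are unknown? We are not aware of an earlier algorithm with this guarantee, even for arithmetic circuits of polynomial degree.

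**Contributions of this paper.** We prove the following.

- A characterization (Theorems 1 and 2). Networks are special cases of energy models. Up to a factor of 3, the smallest width of an energy model for $f$ equals a rank parameter of one Hessian of $f$. A model within this factor can be assembled from restrictions of $f$ itself.
- A rank bound (Theorem 3). If the mixed Hessian of a degree-$D$ polynomial has rank $h$, then the polynomial is a sum of $D^{O(h)}$ products.
- Exact learning (Theorem 4). Circuits over $\{+,-,\times,\div\}$ of treewidth $k$ and degree $D$ are learnable from value queries in time $\mathrm{poly}(n)D^{O(k)}$. With derivative queries, bounded analytic networks are learnable in polynomial time up to treewidth $O(\log n)$.
- Learning from inexact values (Theorem 5). For fixed treewidth, polynomially many digits per query suffice. No lower bound on weights, derivatives or singular values is needed.

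### Related Work

Arithmetic read-once formulas were shown to be learnable in [6]. Exponentiation gates and univariate preprocessing of the inputs were added in [5] and [20]. For smooth gates, [10, 11] characterize the functions computed on a given tree by partial differential equations. The learning algorithms among these results concern treewidth one.

A second line of work assumes low *separation rank*. Read-once oblivious algebraic branching programs, also called tensor trains, are learnable when the variable order is known [3]. Finding the best order is NP-hard [4, 18], although it can be done for generic instances [4, 8]. The recent paper [9] studies the number of copies needed to find the tree of a quantum tensor network state. Tensor network approximation of compositional functions on a given tree is studied in [2]. Our class contains all constant-width tensor trains. It also contains functions whose separation rank is polynomial, or infinite, across every cut.

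The closest work in technique is that of Abelson [1], who showed that the rank of a mixed Hessian is a lower bound on the two-way communication of real numbers. Theorem 1 is a version of his bound, and it parallels the separation bounds for Gaussian graphical models in [21]. Abelson's bound is far from tight for explicit protocols [15]. We show that it is tight up to a constant factor for energy models, simultaneously on all the cuts of a tree. Lemma 1 is a nonlinear form of the skeleton decomposition of a matrix [13]. It is related to the local normal form of canonical relations of constant rank [14, §21.2]. The procedure that finds the tree is that of Oum and Seymour [16].

## 2 Problem Statement

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $f$ be holomorphic on a connected open subset of $\mathbb C^n$. Real analytic functions are covered by complexification.

**Definition 1.** A **network with $c$ channels** is a directed acyclic graph with one input node for each variable. Every other node $v$ computes
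$$z_v=\sigma_v\Big(\sum_{u\to v}\phi_{uv}(z_u)\Big),$$
where $\phi_{uv}$ is analytic with values in $\mathbb C^c$ and $\sigma_v$ is analytic and scalar. The network computes $f$ if its output node equals $f$ on a nonempty open set. Its **treewidth** is that of the underlying undirected graph, including the input nodes.

Size, depth, fan-in and fan-out are unrestricted. Neurons have $c=1$. So do products and quotients, since they are locally exponentials of sums of logarithms, once identically zero nodes are replaced by constants. An arbitrary analytic gate with $c$ inputs needs $c$ channels.

**Definition 2.** An **energy model** for $f$ consists of analytic functions $E(x,z)$ and $z(x)$ such that, on a nonempty open set,
$$f(x)=E(x,z(x)),\qquad E_z(x,z(x))=0,\qquad \det E_{zz}(x,z(x))\ne0 .$$
We write $f=\operatorname{stat}_zE$. Join two scalar variables of $E$ if their mixed partial derivative is not identically zero. The model has **width** at most $w$ if this graph has a tree decomposition with bags of size at most $w$. The least possible width is $\mathrm{ew}(f)$.

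A *tree on $V$* is a rooted binary tree with leaf set $V$. We identify each node with the set of leaves below it, which we call a *cluster*. Let $H(p)$ be the Hessian of $f$ at $p$.

**Definition 3.** Let $h(S)=\max_p\operatorname{rank}H(p)[S,V\setminus S]$. The **Hessian width** $\mathrm{hw}(f)$ is the least integer $w\ge1$ such that some tree on $V$ has $h(S)\le w$ for all its clusters.

A *value query* returns $f(x)$. A *derivative query of order $D$* returns the Taylor coefficients of $t\mapsto f(p+ta)$ through degree $D$. The learner knows a bound on the width and nothing else about the network. It must output an efficiently computable hypothesis, which need not be a feedforward network of small treewidth.

### Notation

$H[I,J]$ is the submatrix with rows $I$ and columns $J$. An *off-diagonal minor* is $\det H[I,J]$ with $I\cap J=\emptyset$, and there are at most $3^n$ of them. A point $p$ is *generic* if every off-diagonal minor that vanishes at $p$ vanishes identically. Almost every point is generic, whatever $f$ is.

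Given $p$, we write $F(x)=f(p+x)$. The *slice* $F_A$ is $F$ with the coordinates outside $A$ set to zero. $T_DF$ is the Taylor polynomial of $F$ at $0$ of total degree $D$, where always $D\ge2$. The *separation rank* $\mathrm{sep}_S(g)$ is the least $R$ such that $g=\sum_{i\le R}g_i(x_S)\,g_i'(x_{V\setminus S})$.

## 3 Identifiability and Learning Results

### 3.1 Results without Side Information

**Theorem 1.** *(Necessary Condition - Narrow Networks Have Narrow Hessians) If a network with $c$ channels and treewidth $k$ computes $f$, then $\mathrm{ew}(f)\le(2c+2)(k+1)$. For every $f$, we have $\mathrm{hw}(f)\le\mathrm{ew}(f)$.*

*Proof Outline.* The Lagrangian of the network is an energy model. The Hessian of $f$ is a Schur complement of the Hessian of $E$, and graph separators bound the ranks of its off-diagonal blocks. The details are in Appendix A.

**Theorem 2.** *(Converse - Slices Determine the Function) Let $p$ be generic, and let a tree on $V$ have $h(S)\le h$ for all clusters, where $h\ge1$. Then $F=\operatorname{stat}_zE$ near $0$, where $E$ has width at most $3h$ and is a signed sum of $4n-3$ slices of $F$, each in at most $3h$ variables. The slices are selected in polynomial time from $H(p)$ and the tree. In particular,*
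$$\mathrm{hw}(f)\le\mathrm{ew}(f)\le3\,\mathrm{hw}(f).$$

*Proof Outline.* The building block is the following identity for one cut. We split the variables on the two sides as $x=(s,a)$ and $y=(t,b)$, with $s,t\in\mathbb C^h$.

**Lemma 1.** *Let $F(x,y)$ be analytic near $0$, with $F_{st}(0)$ invertible and $\operatorname{rank}F_{xy}\le h$ near $0$. Then near $0$,*
$$F(x,y)=\operatorname*{stat}_{u,v\in\mathbb C^h}\Big[F\big(x,(v,0)\big)+F\big((u,0),y\big)-F\big((u,0),(v,0)\big)\Big],\tag{1}$$
*where the critical point is $u=v=0$ at $x=y=0$.*

We apply the lemma from the root downward. Put $J_V=\emptyset$. For a cluster $S$ with children $S_1,S_2$, choose

1. the rows and columns $(I_{S_1},J_{S_1})$ of a largest nonsingular submatrix of $H(p)[S_1,\,S_2\cup J_S]$;
2. the rows and columns $(I_{S_2},J_{S_2})$ of a largest nonsingular submatrix of $H(p)[S_2,\,I_{S_1}\cup J_S]$.

Each cluster $S\ne V$ receives latent vectors $u_S\in\mathbb C^{I_S}$ and $v_S\in\mathbb C^{J_S}$. The energy is
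$$E=\sum_{S=\{i\}}F_{S\cup J_S}(x_i,v_S)+\sum_{|S|>1}F_{I_{S_1}\cup I_{S_2}\cup J_S}(u_{S_1},u_{S_2},v_S)-\sum_{S\ne V}F_{I_S\cup J_S}(u_S,v_S).\tag{2}$$
Appendix B proves Lemma 1 and verifies (2).

**Theorem 3.** *(Separation Rank Bound) Let $p$ be generic, let $S\subset V$, and let $h=h(S)$. Then*
$$\mathrm{sep}_S(T_DF)\le R(h,D):=2(D+1)\,4^h\binom{D+2h}{2h}.$$
*In particular, a polynomial $f$ of degree at most $D$ satisfies $h\le\mathrm{sep}_S(f)\le R(h,D)$.*

*Proof Outline.* We expand the stationary value (1) by Lagrange inversion. In each term, the two sides interact only through the exponents of $2h$ latent variables and the choice of a minor. Appendix C counts these terms.

### 3.2 Results with Side Information

To obtain a finite hypothesis, we assume a bound on the degree of $f$, or on its size in a complex domain. By Theorem 1, the results below apply to networks of treewidth $k$ with $w=(2c+2)(k+1)$. For arithmetic circuits and neural networks, this is $w=4(k+1)$.

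**Theorem 4.** *(Positive Result - Exact Learning) Suppose $\mathrm{hw}(f)\le w$, and let $N=\binom{D+9w+3}{D}$.*

*(a) Given a generic point $p$, one can compute an arithmetic circuit for $T_DF$ using $O(n^2+nN)$ derivative queries of order $D$ and $\mathrm{poly}(n,2^w,N)$ arithmetic operations.*

*(b) Let $f=P/Q$, where $P$ and $Q$ have degree at most $D$ and integer coefficients of at most $\beta$ bits. Suppose a value query reports "undefined" where $Q=0$. A randomized algorithm that uses only value queries runs in time $\mathrm{poly}(n,\beta)D^{O(w)}$. With probability at least $2/3$, its hypothesis equals $f$ wherever $Q\ne0$.*

The algorithm is in Section 5 and the proof is in Appendix D. Only the degree of the output is restricted. Intermediate gates may have any degree.

Call $f$ *$M$-bounded* if it is holomorphic on $\{x:\max_i|x_i|<3\}$, has modulus at most $M$ there, and is real at real points. For $p\in[-\frac14,\frac14]^n$ and $x\in[-1,1]^n$, the function $t\mapsto f(p+t(x-p))$ is holomorphic on $|t|\le2$. Cauchy's estimate therefore gives
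$$|f(x)-T_DF(x-p)|\le M2^{-D}.\tag{3}$$
Since $N\le2^{D+9w+3}$, part (a) with a random $p$ yields the following.

**Corollary 1.** *An $M$-bounded $f$ with $\mathrm{hw}(f)\le w$ can be learned to uniform error $\varepsilon$ on $[-1,1]^n$ with $\mathrm{poly}(n,2^w,M/\varepsilon)$ derivative queries and arithmetic operations.*

**Theorem 5.** *(Positive Result - Learning from Inexact Values) Let $f$ be $M$-bounded with $\mathrm{hw}(f)\le w$. Let $0<\varepsilon\le M$ and $D=\lceil\log_2(4M/\varepsilon)\rceil$. There is a randomized algorithm that uses $(nD)^{O(w)}$ arithmetic operations and value queries in $[-1,1]^n$, and tolerates arbitrary errors of size $M2^{-(nD)^{O(w)}}$ in the answers. With probability at least $2/3$, it outputs a circuit for a polynomial $\hat f$ with $|f-\hat f|\le\varepsilon$ on $[-1,1]^n$.*

For fixed $w$, the cost is polynomial even when $M/\varepsilon$ is exponential in $n$. The theorem allows answers rounded to polynomially many digits. We do not claim tolerance of inverse-polynomial noise.

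*Proof Outline.* The pivots in (2) may be arbitrarily ill conditioned, so we use Theorem 3 in its place. We find a tree whose Hessian blocks are nearly of low rank at a random point. We show that $T_DF$ is then nearly of low separation rank on every cluster, and we interpolate along the tree. The proof is in Appendix E.

## 4 Examples and Illustrations

### 4.1 Example for Theorem 1

Consider the recurrent network $z_j=\tanh(W_jz_{j-1}+x_{\pi(j)}\omega_j)$, with states in $\mathbb R^d$, an analytic readout and an unknown permutation $\pi$. Its treewidth is $O(d)$. This remains true if we add skip connections of bounded length, or a backward pass that reads the inputs and the states again. In each case, one Hessian gives a tree with $h(S)=O(d)$.

The graph itself is not identifiable. The function $x_1+\dots+x_n$ is computed on every tree.

### 4.2 Example for Theorem 2

Let $F=(s+a)t+(s+a)^2b$, so that $h=1$. The bracket in (1) is
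$$v\,(s+a-u)+ut+u^2b .$$
At the critical point, $u$ is the hidden feature $s+a$ and $v$ is its Lagrange multiplier. Both were obtained from slices of $F$, with no knowledge of the gates.

### 4.3 Example for Theorem 3

The polynomial $(x_1y_1+\dots+x_hy_h)^m$ has a mixed Hessian of rank at most $h$, and its separation rank is $\binom{m+h-1}{h-1}$. Hence the exponent in Theorem 3 must be linear in $h$.

The polynomial $(x_1+\dots+x_n)^D$ has Hessian width 1 and separation rank $D+1$ across every cut. Thus bounded Hessian width is a weaker assumption than bounded separation rank.

### 4.4 Example for Theorem 4

Every polynomial in $k$ variables is computed by a formula, and hence by a circuit of treewidth at most $k+1$. There are $2^{\binom{D+k}{k}}$ such polynomials with degree at most $D$ and coefficients in $\{0,1\}$. An exact learner must therefore sometimes write $\Omega\big(\binom{D+k}{k}\big)$ bits. Among bounds that do not involve the circuit size, the exponent $O(k)$ is optimal up to a constant factor.

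## 5 Algorithm

The algorithm for Theorem 4(a) has three parts. Throughout this section $H=H(p)$ with $p$ generic, so $h(S)=\operatorname{rank}H[S,V\setminus S]$. The diagonal of $H$ plays no role in choosing the tree or the slices.

### 5.1 Algorithm to find the tree - FindTree

Start from $S=V$, and recursively split each set with at least two elements.

1. If $h(S)\le3w$, split off one element.
2. Otherwise $h(S)=3w+1$. Choose a column basis $J\subset V\setminus S$ of $H[S,V\setminus S]$. Find a set $Z\subset V$ with
$$h(Z)\le w,\qquad|J\cap Z|\le2w,\qquad|J\setminus Z|\le2w,\tag{4}$$
and split $S$ into $S\cap Z$ and $S\setminus Z$.

### 5.2 Algorithm to learn the slices - BuildEnergy

Compute the sets $I_S$ and $J_S$ of Theorem 2. For each slice in (2), with $m$ variables, make derivative queries in the directions $\{a\in\mathbb N^m:\sum_i a_i\le D\}$. Interpolate to obtain the Taylor polynomial of the slice. Adding these with the signs in (2) gives $\tilde E=T_DE$.

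### 5.3 Algorithm to eliminate the latent variables - SolveEnergy

Let $K=E_{zz}(0)$ and $z^0=0$. For $j=1,\dots,D-1$, set
$$z^j=T_j\big(z^{j-1}-K^{-1}\tilde E_z(x,z^{j-1})\big).$$
Output $T_D\,\tilde E(x,z^{D-1})$. Each polynomial is stored as gates that compute its homogeneous components, and it is never expanded into monomials.

### 5.4 Complete Algorithm - LearnNetwork

Compute $H$ from derivative queries in the directions $e_i$ and $e_i+e_j$. Then run FindTree, BuildEnergy and SolveEnergy.

## A Proof of Theorem 1

### A.1 A network is an energy model

Give each non-input node $v$ the latent variables $z_v,\lambda_v\in\mathbb C$ and $s_v,\mu_v\in\mathbb C^c$. At an input node, $z_u$ denotes the input variable. Set
$$E=z_{\rm out}+\sum_v\Big[\lambda_v\big(\sigma_v(s_v)-z_v\big)+\mu_v^T\Big(\sum_{u\to v}\phi_{uv}(z_u)-s_v\Big)\Big].$$
Stationarity in $(\lambda,\mu)$ gives the equations of the network. In topological order, their Jacobian $\Gamma$ with respect to $(s,z)$ is triangular with diagonal entries $-1$. Hence stationarity in $(s,z)$ determines the multipliers uniquely.

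The latent Hessian has the form $\left[\begin{smallmatrix}*&\Gamma^T\\ \Gamma&0\end{smallmatrix}\right]$, which is invertible, and the stationary value is $f$. Two variables interact only if they belong to equal or adjacent nodes. Replacing each node of a tree decomposition by its variables gives bags of size at most $(2c+2)(k+1)$.

### A.2 Separators bound the Hessian

Take an energy model of width $w$, with set of latent variables $Z$. For each $i$, attach a new leaf bag $\{x_i\}$ to a bag that contains $x_i$. Root the decomposition at an old bag, and make it binary by duplicating bags. The new leaves induce a tree on $V$.

Each cluster $S\ne V$ corresponds to an edge of the decomposition. Let $X$ be the intersection of the two bags on this edge. The other variables split into sets $L$ and $L'$ that do not interact, with $S\subset L\cup X$ and $V\setminus S\subset L'\cup X$.

Implicit differentiation gives $H=E_{xx}-E_{xz}E_{zz}^{-1}E_{zx}$. Therefore the submatrix of $\nabla^2E$ with rows $S\cup Z$ and columns $(V\setminus S)\cup Z$ has rank
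$$|Z|+\operatorname{rank}H[S,V\setminus S].$$
Its nonzero entries are covered by its columns in $L\cup X$ together with its rows in $L'\cup X$. There are exactly $|Z|+|X|$ of these. Hence $\operatorname{rank}H[S,V\setminus S]\le|X|\le w$ on an open set. The identity theorem, applied to the minors, extends the bound to the whole domain. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 1

Write the bracket in (1) as
$$\Phi=A(x,v)+B(u,y)-C(u,v),$$
and note that $A((s,0),v)=C(s,v)$ and $B(u,(t,0))=C(u,t)$. The stationarity equations are
$$A_v(x,v)=C_v(u,v),\qquad B_u(u,y)=C_u(u,v).\tag{5}$$
They hold at the origin. There $\Phi_{uu}=\Phi_{vv}=0$, and $\Phi_{uv}=-F_{st}(0)$ is invertible. By the implicit function theorem, the stationary value $G(x,y)$ is analytic near $0$. It has two properties, neither of which uses the rank assumption on $F$.

(i) *$G=F$ when $a=0$, and also when $b=0$.* If $a=0$, the first equation in (5) reads $C_v(s,v)=C_v(u,v)$. Since $C_{uv}(0)$ is invertible, this forces $u=s$. Then $\Phi=B(s,y)=F(x,y)$. The case $b=0$ is symmetric.

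(ii) *$G_{xy}$ has rank at most $h$.* Stationarity gives $G_x=A_x(x,v(x,y))$, so $G_{xy}=A_{xv}\,v_y$.

By (i), $G_{st}(0)=F_{st}(0)$ is invertible. By (ii), it follows that $G_{ab}=G_{at}G_{st}^{-1}G_{sb}$. Define
$$\Delta=F_{ab}-F_{at}F_{st}^{-1}F_{sb},\qquad\Xi=F-G .$$
Subtracting the two relations gives
$$\Xi_{ab}=\Delta+\Xi_{at}F_{st}^{-1}F_{sb}-G_{at}G_{st}^{-1}\,\Xi_{st}\,F_{st}^{-1}F_{sb}+G_{at}G_{st}^{-1}\,\Xi_{sb}.\tag{6}$$

The rank assumption says that $\Delta=0$. Suppose $\Xi\ne0$, and let $m$ be the least degree in $(a,b)$ of a monomial of $\Xi$. By (i), such a monomial is divisible by some $a_ib_j$. Thus the left side of (6) has a nonzero term of degree $m-2$ in $(a,b)$. Every term on the right has degree at least $m-1$ in $(a,b)$. This contradiction shows that $F=G$. ∎

### B.2 From one cut to the tree

Since $p$ is generic, every off-diagonal block of $H$ attains its maximum rank at $p$. Lemma 1 therefore applies to every slice of $F$ and every bipartition of its variables.

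For an internal cluster $S$, apply it to $F_{S\cup J_S}$ across the cut $S_1\mid S_2\cup J_S$:
$$F_{S\cup J_S}=\operatorname*{stat}_{u_{S_1},v_{S_1}}\big[F_{S_1\cup J_{S_1}}+F_{I_{S_1}\cup S_2\cup J_S}-F_{I_{S_1}\cup J_{S_1}}\big].$$
Apply it to the middle term across the cut $S_2\mid I_{S_1}\cup J_S$:
$$F_{I_{S_1}\cup S_2\cup J_S}=\operatorname*{stat}_{u_{S_2},v_{S_2}}\big[F_{S_2\cup J_{S_2}}+F_{I_{S_1}\cup I_{S_2}\cup J_S}-F_{I_{S_2}\cup J_{S_2}}\big].$$
Recursing on $F_{S_1\cup J_{S_1}}$ and $F_{S_2\cup J_{S_2}}$ produces (2).

A nested stationary value is a joint stationary value. The joint critical point is nondegenerate, because the outer Hessian is the Schur complement of the inner one in the joint Hessian. At $x=0$, the critical point is $z=0$.

By induction $J_S\subset V\setminus S$, so $|I_S|=|J_S|\le h(S)\le h$. Hence each of the $4n-3$ terms of (2) has at most $3h$ variables. Take one bag for each term. Place the bags of the first two sums at the nodes of the tree, and those of the third sum on its edges. Each latent variable lies in two adjacent bags and each input lies in one. This is a tree decomposition with bags of size at most $3h$. ∎

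## C Proof of Theorem 3

We prove the bound for the function $G$ of Appendix B.1, assuming only that $F_{st}(0)$ is invertible. The theorem follows because $F=G$ at a generic point.

Solve the first equation of (5) for $u$ and the second for $v$. This gives
$$u=U(x,v),\qquad v=W(y,u),\qquad U(0,v)=0,\qquad W(0,u)=0 .$$

We use Good's form of Lagrange inversion [12]. Let $g_i(z)$ and $\varphi(z)$ be formal power series over a commutative ring, and let $z(\tau)$ solve $z_i=\tau_ig_i(z)$. Then
$$[\tau^m]\ \frac{\varphi(z(\tau))}{\det\big(\delta_{ij}-\tau_i\,\partial_jg_i(z(\tau))\big)}=[z^m]\ \varphi(z)\,g(z)^m .$$
Apply this over $\mathbb C[[x,y]]$ with $z=(u,v)$, $g=(U,W)$ and $\varphi=\Phi\cdot\det(I-\partial g)$. Since $g$ vanishes at $x=y=0$, we may sum over $m$ and set all $\tau_i=1$. We obtain
$$G=\sum_{\alpha,\beta\in\mathbb N^h}[u^\alpha v^\beta]\ (A+B-C)\,U^\alpha W^\beta\det(I-U_vW_u).\tag{7}$$

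The term indexed by $(\alpha,\beta)$ has order at least $|\alpha|+|\beta|$ in $(x,y)$. Hence only the terms with $|\alpha|+|\beta|\le D$ contribute to $T_DG$. By the Cauchy–Binet formula,
$$\det(I-U_vW_u)=\sum_{|P|=|Q|}(-1)^{|P|}\det U_v[P,Q]\,\det W_u[Q,P].$$
In (7), the variable $x$ occurs only in $A$, $U$ and $U_v$, and none of these involves $u$. Each contributing term is therefore a combination, with coefficients depending only on $y$, of the series
$$[v^\gamma]\ A^e\,U^\alpha\det U_v[P,Q],\qquad e\in\{0,1\},\quad|\alpha|+|\gamma|\le D .$$
There are at most $2\cdot4^h\binom{D+2h}{2h}$ such series in $x$. The truncation $T_DG$ is a combination of their homogeneous components of degrees $0,\dots,D$. Thus $\mathrm{sep}_S(T_DG)\le R(h,D)$.

For a polynomial of degree at most $D$, we have $T_DF=F$, and translation preserves separation rank. The lower bound holds because the mixed Hessian of a product has rank at most one. ∎

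## D Proof of Theorem 4

### D.1 Proof of correctness

**FindTree.** Following [16], we show that every cluster has $h(S)\le3w+1$. Removing one element raises $h$ by at most one, which settles Step 1.

In Step 2 we have $|J|=3w+1$. In a tree witnessing $\mathrm{hw}(f)\le w$, take a minimal cluster that contains at least $w+1$ elements of $J$. It satisfies (4). The function $h$ is symmetric and submodular [16]. We can therefore find a set satisfying (4) by trying every value of $J\cap Z$ and minimizing $h$ in polynomial time [19].

Now restrict $H$ to the rows $S\cap Z$. The columns in $V\setminus Z$ span at most $w$ dimensions, and the columns in $V\setminus S$ are spanned by $J$. Hence
$$h(S\cap Z)\le w+|J\cap Z|\le3w .$$
The same bound holds for $S\setminus Z$. Since $h(S)=3w+1$, neither part equals $S$.

**BuildEnergy.** By Theorem 2, each slice has $m\le9w+3$ variables. A polynomial of degree at most $D$ is determined by its values on $\{a\in\mathbb N^m:\sum_i a_i\le D\}$. This set has at most $N$ points.

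**SolveEnergy.** Let $\Psi(z)=z-K^{-1}\tilde E_z(x,z)$. This map has no constant term, and its linear part involves only $x$. So if two series without constant terms agree through degree $j$, their images agree through degree $j+1$.

Let $z^*(x)$ be the critical point of $E$. Since $E_z-\tilde E_z$ has order at least $D$, the series $\Psi(z^*)$ agrees with $z^*$ through degree $D-1$. By induction, $z^{D-1}-z^*$ has order at least $D$. By stationarity, $E(x,z^{D-1})-F$ has order at least $2D$. Finally, $E-\tilde E$ has order at least $D+1$. The output is therefore $T_DF$.

### D.2 Running Time Analysis

The Hessian takes $O(n^2)$ queries and the slices take $O(nN)$. FindTree takes $2^{O(w)}\mathrm{poly}(n)$ operations. The polynomial $\tilde E$ has $O(nN)$ monomials, and a product of two truncated series takes $O(D^2)$ gates. Hence SolveEnergy produces a circuit of size $\mathrm{poly}(n,N)$. This proves (a).

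For (b), the entries of $Q^3H$ are polynomials of degree at most $3D$. The product of $Q$ and all nonzero off-diagonal minors of $Q^3H$ has degree at most $4nD3^n$. Draw $p$ uniformly from $\{1,\dots,12nD3^n\}^n$. By the Schwartz–Zippel lemma, with probability at least $2/3$ the point $p$ is generic and $Q(p)\ne0$.

On a line through $p$, the function $f$ is a ratio of two univariate polynomials of degree at most $D$, and $Q$ has at most $D$ zeros. Thus $3D+1$ value queries and rational interpolation answer a derivative query of any order.

Run (a) with $2D$ in place of $D$. If $f$ is a polynomial, the output is a circuit for $F$. In general, given $x$, the homogeneous components of the output give the first $2D+1$ Taylor coefficients of $t\mapsto f(p+t(x-p))$. These determine this rational function by Padé approximation, and we evaluate it at $t=1$.

The coefficients of $\tilde E$ and the entries of $K^{-1}$ come from a constant number of rounds of linear algebra on the query answers. They therefore have bit length $\mathrm{poly}(n,\beta)D^{O(w)}$. Unrolling SolveEnergy expresses each number it computes as a sum of $2^{\mathrm{poly}(n,D,w)}$ products, each of $O(D)$ factors taken from these data, the coordinates of $x-p$ and integers at most $2D$. Hence the hypothesis can also be evaluated in polynomial time. ∎

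## E Proof of Theorem 5

We rescale so that $M=1$, and we may assume $w\le n$. Let $\delta=2^{-\ell}$, where $\ell=(nD)^{C_0w}$ and the absolute constant $C_0$ is chosen last. The symbol $\Lambda$ denotes a quantity $2^{(nD\log\ell)^{O(1)}}$ that may change from line to line. The implied constant is absolute and independent of $C_0$.

We write $\|g\|_1$ for the sum of the absolute values of the coefficients of $g$, and $\|g\|$ for its $L^2$ norm under the uniform distribution on the cube. The $j$th singular value of a matrix is $s_j$. We use two published results.

- **Anticoncentration [7].** If $g$ is a nonzero real polynomial of degree at most $d$, and $X$ is uniform on a cube, then $\Pr(|g(X)|\le t\|g\|)\le Cd\,t^{1/d}$ for an absolute constant $C$.
- **Maximal volume [13].** Let $A[I,J]$ be nonsingular and have the largest absolute determinant among the $r\times r$ submatrices of $A$. Then every entry of $A-A[\cdot,J]A[I,J]^{-1}A[I,\cdot]$ has modulus at most $(r+1)s_{r+1}(A)$. By Cramer's rule, the entries of $A[I,J]^{-1}A[I,\cdot]$ have modulus at most 1.

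Draw $p$ uniformly from $[-\eta,\eta]^n$, where $\eta=(2^n\ell)^{-c_0}$ and $c_0$ is a large absolute constant. Let $g=T_DF$.

For $a\in[-1,1]^n$, we interpolate $f(p+ta)$ at $t=0,\delta^2,\dots,D\delta^2$, using answers with error at most $\delta^{2D+2}$. This gives the Taylor coefficients through degree $D$ with error at most $\Lambda\delta^2$. We can therefore evaluate $g$ on the cube to within $\delta$. We also obtain a symmetric matrix $\hat H$ that is entrywise within $\delta$ of $H(p)$.

### E.1 A minor that is small at $p$ has a small Taylor polynomial

**Lemma 2.** *With probability at least $0.99$, every off-diagonal minor $\mu$ satisfies*
$$\|T_D\,\mu(p+\cdot)\|_1\le\Lambda\max(|\mu(p)|,\delta)^{1/2}.$$

*Proof.* By Cauchy's estimate, the off-diagonal entries of $H$ are bounded by 1 on the polydisc of radius 2. After dividing $\mu$ by $n!$, its Taylor coefficients $\mu_\alpha$ at $0$ have modulus at most 1. Put
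$$m=\sum_\alpha|\mu_\alpha|(2\eta)^{|\alpha|}\le2 .$$
Re-expanding at $p$ gives $\|T_D\,\mu(p+\cdot)\|_1\le m\eta^{-D}$. It therefore suffices to show that $|\mu(p)|\ge m^2/\Lambda$ whenever $m>\delta$.

Let $d\ge1$ be the least integer with $\eta^{d/4}\le m/4$, so that $d=O(\ell)$. Let $\mu'$ be the part of $\mu$ of degree at most $d$. The remaining terms contribute at most
$$\sum_{j>d}(2n\eta)^j\le\eta^{d/2}\le m\eta^{d/4}/4$$
to $m$, and at most the same amount to $|\mu(p)|$. Hence $\|\mu'(\eta\,\cdot)\|_1\ge2^{-d-1}m$. Expanding in products of Legendre polynomials gives $\|\mu'(\eta\,\cdot)\|\ge m(C'n)^{-d}$ for an absolute constant $C'$.

Apply anticoncentration with $t=\eta^{d/8}$. Except with probability $Cd\eta^{1/8}$, we get $|\mu'(p)|\ge m\eta^{d/4}$. By the minimality of $d$,
$$|\mu(p)|\ge m\eta^{d/4}/2\ge m^2\eta^{1/4}/8 .$$
A union bound over the minors completes the proof. ∎

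### E.2 Finding the tree

Write $s_j(S)$ for $s_j(\hat H[S,V\setminus S])$. We modify FindTree as follows. If this block has rank at most $3w$, split off one element. Otherwise, find a maximal-volume submatrix of order $3w+1$ by exhaustive search, and let $J$ be its set of columns.

Some set $Z$ satisfies (4), and it has $s_{w+1}(Z)\le n\delta$. By the maximal volume bound, there are $I'\subset Z$ and $J'\subset V\setminus Z$ of equal size at most $w$ such that
$$\big|\hat H_{ij}-\hat H[i,J']\,\hat H[I',J']^{-1}\hat H[I',j]\big|\le(w+1)n\delta\qquad\text{for all }i\in Z,\ j\notin Z.\tag{8}$$
We try all $I'$ and $J'$, and all values of $J\cap Z$ allowed by (4). Each pair $(i,j)$ that violates the inequality gives an implication $i\in Z\Rightarrow j\in Z$. A solution $Z$ is then found by graph reachability, and every solution has $s_{w+1}(Z)\le n^{O(1)}\delta$.

Restrict $\hat H$ to the rows $S\cap Z$. The columns outside $Z$ lie within $n^{O(1)}\delta$ of a space of dimension $w$. The columns outside $S$ lie within $n^{O(1)}s_{3w+2}(S)$ of combinations of the columns $J$ with coefficients of modulus at most 1. Therefore
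$$s_{3w+1}(S\cap Z)\le n^{O(1)}\big(\delta+s_{3w+2}(S)\big),$$
and the same holds for $S\setminus Z$.

Split $S$ into these two parts, discarding an empty one. Then split off one element from each part that is not a singleton. This last step shifts the singular values by at most one index, and it guarantees progress. The recursion has depth at most $n$, so every cluster satisfies $s_{3w+2}(S)\le n^{O(n)}\delta$. Consequently, all minors of order $3w+2$ of $H(p)[S,V\setminus S]$ have modulus at most $\Lambda\delta$.

### E.3 Approximate separation rank

**Lemma 3.** *In the setting of Appendix B.1, let $|F|\le1$ on the polydisc of radius 2, and let $|\det F_{st}(0)|\ge\sigma$ with $0<\sigma\le1$. Suppose that every minor $\mu$ of order $h+1$ of $F_{xy}$ has $\|T_D\mu\|_1\le\tau$. Then*
$$\|T_D(F-G)\|_1\le\tau(\Lambda/\sigma)^{O(D^3)}.$$

*Proof.* The inverse of the latent Hessian of $\Phi$ at the origin has norm at most $\Lambda/\sigma$. The second and third derivatives of $\Phi$ are $O(1)$ on the unit polydisc. By the contraction mapping theorem, the critical point is holomorphic and stays in the unit polydisc for $(x,y)$ in a polydisc of radius $(\sigma/\Lambda)^2$. There $|G|\le3$, so Cauchy's estimate gives $\|T_DG\|_1\le(\Lambda/\sigma)^{O(D)}$.

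Truncate (6) at degree $D-2$. By Neumann series, every factor that multiplies a derivative of $\Xi$ has coefficient norm at most $\kappa=(\Lambda/\sigma)^{O(D^2)}$. Each entry of $\Delta$ is a minor of order $h+1$ divided by $\det F_{st}$, so its truncation has norm at most $\kappa\tau$.

Let $e_m$ be the coefficient norm of the part of $T_D\Xi$ of degree at most $m$ in $(a,b)$. By property (i), $e_1=0$, and every monomial of $\Xi$ appears differentiated in some entry of $\Xi_{ab}$. Comparing the terms of (6) of degree at most $m-2$ in $(a,b)$ gives
$$e_m\le\kappa^{O(1)}(\tau+e_{m-1}).$$
Iterating up to $m=D$ proves the lemma. ∎

Fix a cluster $S$. Let $m_j$ be the largest modulus of a minor of order $j$ of $H(p)[S,V\setminus S]$, with $m_0=1$, and with $m_j=0$ if there is no such minor. For a large absolute constant $c_1$, define
$$\theta=(nD\log\ell)^{-c_1},\qquad\sigma_j=\delta^{\,\theta^{3w+3-j}}\quad(0\le j\le3w+2),\qquad\gamma=\sigma_0 .$$
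For large $C_0$ we have $\gamma\le1/2$. Also $m_0\ge\sigma_0$, and Section E.2 gives $m_{3w+2}<\sigma_{3w+2}$. Hence some $h\le3w+1$ satisfies
$$m_h\ge\sigma_h,\qquad m_{h+1}<\sigma_{h+1}=\sigma_h^{1/\theta}.$$
By Lemma 2, we may apply Lemma 3 with $\sigma=\sigma_h$ and $\tau=\Lambda\sigma_h^{1/(2\theta)}$. When $c_1$ is large, the resulting error is at most $\sigma_h\le\gamma$.

Appendix C bounds the separation rank of $T_DG$. We conclude that, for every cluster $S$, there is a real polynomial $g^S$ of degree at most $D$ with
$$\|g-g^S\|_1\le\gamma,\qquad\mathrm{sep}_S(g^S)\le R:=R(3w+1,D).\tag{9}$$

### E.4 Interpolating along the tree

All polynomials in this section have degree at most $D$ in each variable. Their coefficient, $L^2$ and supremum norms, on $[-1,1]^n$ or $[-2,2]^n$, agree up to factors $2^{O(nD)}$. We write $\Lambda'$ for a quantity $2^{(nDR)^{O(1)}}$.

We need one fact about random interpolation nodes. Take an orthonormal basis of a space of dimension $m\le R^2$, and evaluate it at $m$ independent uniform points. The determinant of the resulting matrix has mean square $m!$ and degree at most $mnD$. By anticoncentration and Cramer's rule, the inverse matrix has norm at most $\Lambda'$, except with probability $1/(100n)$. We use this fact at most $4n$ times, each time with fresh points.

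Working from the leaves upward, we construct a space $X_S$ of polynomials in $x_S$, of dimension at most $R$. Let $e_S$ be the $L^2$ distance from $g$ to the tensor product of $X_S$ with the space of all polynomials in the other variables.

1. At a leaf, let $Y_S$ be the space of all univariate polynomials of degree at most $D$, and put $e=0$. Otherwise let $Y_S=X_{S_1}\otimes X_{S_2}$, and put $e=e_{S_1}+e_{S_2}$. The projections for the two children commute, so projecting $g$ onto $Y_S$ in the variables $x_S$ changes it by at most $e$.
2. Draw random assignments $b_1,\dots,b_R$ to the variables outside $S$.
3. Interpolate each $g(\cdot,b_j)$ in $Y_S$ at $\dim Y_S$ random points, using values accurate to $\delta\le\gamma$. The interpolant $q_j$ satisfies $\|q_j-g(\cdot,b_j)\|\le\Lambda'(e+\gamma)$.
4. Set $X_S=\operatorname{span}(q_1,\dots,q_R)$.

By (9), the functions $g^S(x_S,\cdot)$ span a space of dimension $m\le R$. Its Lagrange basis $y_1,\dots,y_m$ at the points $b_1,\dots,b_m$ satisfies $\|y_j\|\le\Lambda'$, and
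$$g^S=\sum_{j\le m}g^S(\cdot,b_j)\,y_j .$$
Replacing $g^S(\cdot,b_j)$ by $q_j$ shows that $e_S\le\Lambda'(e+\gamma)$.

At the root there are no outside variables, and Step 3 returns a single polynomial $q$. The tree has depth at most $n$, so
$$\sup_{[-2,2]^n}|q-g|\le2^{(nDR)^{O(1)}}\gamma .$$
Here $R=D^{O(w)}$, while $\log_2(1/\gamma)=\ell\,(nD\log\ell)^{-O(w)}$. Since $\log\ell\le C_0(nD)^2$, a large enough $C_0$ makes this error at most $2^{-D}\le\varepsilon/4$.

By (3), the polynomial $\hat f(x)=q(x-p)$ is within $\varepsilon$ of $f$ on $[-1,1]^n$. Each basis element of $X_S$ is stored as a combination of products of the basis elements of its children, which gives a circuit for $\hat f$. The total failure probability is at most $0.05$. The number of queries, the number of operations and the number of digits per answer are all $(nD)^{O(w)}$. ∎
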